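# THE RATE–READ LAW OF BLOCK-SPARSE DECODING: ASYMPTOTICALLY OPTIMAL INDEX SIZE FOR WORST-CASE MASS RETENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block-sparse decoding uses a small index of the key cache to decide which blocks to read. We determine, to first order and in the worst case over keys, how small this index can be. Suppose that $T$ keys lie in the unit ball of $\mathbb R^d$ and form $N$ blocks. Scaled queries have norm at most $\rho$ and do not depend on the index's random seed. The selector chooses $Am$ blocks in one round and must retain, in expectation, the attention mass of the best $m$ blocks up to a fixed loss $\varepsilon$. The optimal index then has

$$(1-\varepsilon+o(1))\,\frac d2\log_2\Big(1+\frac{\rho^2}{2d\ln A}\Big)\quad\text{bits per key}.$$

This holds as $A\to\infty$, provided that $\rho^2/d=O(\ln A)$, $N/m\ge A^2e^{\rho^2/(2d)}$, and $\ln(T/m)=o(\rho)$. The upper bound encodes keys independently and applies to any number of grouped query heads. The lower bound covers every encoding of the whole cache. In this regime, neither pooling within blocks nor adapting to the data improves the leading constant.

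## 1 INTRODUCTION

Long-context decoding is limited by the cost of reading the key-value (KV) cache. Block-sparse attention reduces this cost by scanning an index and fetching only the blocks that appear to carry the most attention mass. Proposed indices store coordinate bounds (Tang et al., 2024), covariance factors (Tian et al., 2026), local spectral bases (Hwang, 2026), or count-weighted sub-centroids (SubCenSA; Anonymous, 2027).

SubCenSA poses the comparison between these designs in precise terms. It counts the bytes of each index, proposes comparisons at equal storage, and measures retained group mass against the exact top-$m$ oracle. This leads to a question that no comparison of particular designs can settle: how many bits does the best possible index need to keep up with the oracle?

The guarantees of SubCenSA and of Hwang (2026) depend on the largest score error over a set of blocks. If each logit carries Gaussian noise, making all errors small by a union bound requires noise variance $O(1/\ln T)$. We show that a selector allowed $A$ times the oracle's reads can tolerate variance $(2-o(1))\ln A$, at every context length. In the regime stated in the abstract, we also show that no index is asymptotically cheaper than the one that reproduces keys at this noise level.

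Our contributions are: (1) **A selection guarantee independent of context length.** Self-normalized grouped-query attention (GQA) selection from independently perturbed keys has a finite-parameter guarantee that involves neither the context length, the block size, nor the number of heads. (2) **A matching asymptotic lower bound for arbitrary indices.** A layered construction forces the same rate at each oracle budget in the stated regime. (3) **Consequences for index design.** We determine the rate for denser budgets in a low-rate, single-head regime. We also show that extra reads cannot repair the worst case of sub-centroid scoring at large query norms.

## 2 Background and Related Work

**Block attention mass.** A cache has $T=Nb$ keys $\mathbf k_i\in\mathbb R^d$ with $\|\mathbf k_i\|\le1$, arranged in $N$ blocks of size $b$. Query heads $h\in G$ have scaled queries with $\|\mathbf a_h\|\le\rho$ and positive weights $\beta_h$ that sum to one. Following Anonymous (2027), set

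$$M_h(B)=\sum_{i\in B}e^{\mathbf a_h^\top\mathbf k_i},\qquad Z_h=\sum_BM_h(B),\qquad J(B)=\sum_{h\in G}\beta_h\frac{M_h(B)}{Z_h}.$$

For a block set $S$, write $J(S)=\sum_{B\in S}J(B)$, and let $\mathrm{OPT}_m=\max_{|S|\le m}J(S)$. No blocks are mandatory.

**Rate and regret.** An *index* consists of an encoder and a selector that share a random seed $\omega$. The encoder sees the entire cache and outputs a binary string $U$, using a prefix-free code for each seed. The selector sees $U$, $\omega$, the queries and the weights, and returns a set $\widehat S$ of at most $Am$ blocks. The integer $A$ is the *read amplification*. Computation is unrestricted.

The index has *regret* at most $\varepsilon$ if, for every cache and every fixed query group,

$$\mathbb E_\omega J(\widehat S)\ge\mathrm{OPT}_m-\varepsilon. \tag{1}$$

Its *rate* is the supremum over caches of $\mathbb E_\omega|U|/T$. Let $R^\star$ be the infimum of the rates of indices satisfying (1).

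**Asymptotic regime.** Write

$$v=\rho^2/d,\qquad \alpha=\ln A,\qquad s=\ln(N/m).$$

Here $v$ is the logit variance of a uniformly random unit key under a query of norm $\rho$. Our asymptotic statements fix $\varepsilon\in(0,1)$ and concern any sequence of parameters with

$$\alpha\to\infty,\qquad v=O(\alpha),\qquad \ln(T/m)=o(\rho). \tag{H}$$

The second condition corresponds to a bounded number of bits per key coordinate. The third restricts the oracle's budget fraction but places no upper limit on $T$.

**Relation to prior work.** Liberty et al. (2026) and Chen et al. (2026) prove space bounds for summaries that replace the cache, so no entries are read afterwards. Zharkov et al. (2026) study attention given a vector-search oracle, and Haverbeck et al. (2026) study the running time needed to find heavy keys. For block indices, Hwang (2026) and Tian et al. (2026) identify limitations of shared projections and first-order scores. Nguyen et al. (2026) bound the errors of query-aware clustering. We know of no earlier matching bounds for (1) over all indices.

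Compressing vectors separately for inner-product estimation is well established (Alon & Klartag, 2017; Gao & Long, 2024; Zandieh et al., 2025). Our encoders are standard as well: channel simulation (Harsha et al., 2010; Li & El Gamal, 2018) and subtractive dithering (Zamir & Feder, 1992). The self-normalized selector is the one analyzed by SubCenSA and Hwang (2026).

Rate limits for testing and similarity queries on independent, identically distributed data appear in Ahlswede & Csiszár (1986) and Ingber et al. (2015). Our lower bound borrows the counting principle for approximate membership (Carter et al., 1978) and the sectioned codebooks and power allocation of sparse superposition codes (Joseph & Barron, 2014). The new step realizes many membership problems as dominant softmax mass, while reusing the same coordinates at every stage.

## 3 Method: Optimal Selection from Noisy Keys

### 3.1 The Rate–Read Law

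**Theorem 1 (Rate–read law).** *Assume (H) and $s\ge2\alpha+v/2$. For any number of query heads,*

$$R^\star=(1-\varepsilon+o(1))\,\frac d2\log_2\Big(1+\frac v{2\alpha}\Big). \tag{2}$$

*The rate is attained by independently encoding the keys in a random subset of blocks.*

Apart from the factor $1-\varepsilon$, this is the capacity of $d$ Gaussian channels with signal variance $v$ and noise variance $2\ln A$. Block size and context length enter only through the hypotheses. When $v=o(\alpha)$, the dimension also drops out, and $R^\star\ln A\sim(1-\varepsilon)\rho^2/(4\ln2)$.

### 3.2 Self-Normalized GQA Selection

Call a reconstruction $\widehat{\mathbf k}=\mathbf k+\boldsymbol\xi$ *$\sigma$-noisy* if

$$\mathbb Ee^{\mathbf y^\top\boldsymbol\xi}\le\exp\Big(\frac{\sigma^2\|\mathbf y\|^2}{2\rho^2}\Big)\quad\text{for all }\mathbf y\in\mathbb R^d.$$

Use the seed to omit each block with probability $\varepsilon_0$. Store independent $\sigma$-noisy reconstructions of all remaining keys, and put

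$$\widehat M_h(B)=\sum_{i\in B}e^{\mathbf a_h^\top\widehat{\mathbf k}_i},\qquad \widehat Z_h=\sum_B\widehat M_h(B),\qquad \widehat J(B)=\sum_h\beta_h\frac{\widehat M_h(B)}{\widehat Z_h}.$$

Omitted blocks have estimated mass and score zero. The selector returns the $Am$ blocks with the largest scores, or all blocks if $Am\ge N$.

**Theorem 2 (Retention under noise).** *For all $d,\rho,b,N,m,G$ and $\delta\in(0,1)$, this selector has regret at most $\varepsilon_0+3\delta$ whenever*

$$\ln A\ge\frac{\sigma^2}2+\sigma\sqrt{2\ln(1/\delta)}+2\ln(1/\delta). \tag{3}$$

Individual scores may be far from their true values. The guarantee holds because the total estimated mass grows by at most a factor $e^{\sigma^2/2}$ in expectation, which limits the number of false competitors.

**Lemma 3 (Cost of a noisy key).** *Let $r=\frac d2\log_2(1+v/\sigma^2)$. Every key in the unit ball has a $\sigma$-noisy reconstruction with expected code length at most $r+2\log_2(r+1)+O(1)$. Dithered scalar quantization achieves expected length at most $r+0.255d+2$.*

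Appendix A proves both statements and the upper bound in Theorem 1.

### 3.3 A Converse for Arbitrary Indices

With $\alpha$ and $s$ given, define

$$\Psi(v)=-\ln\Big(1-\frac{2v(\bar s-\alpha)}{(\bar s+v/2)^2}\Big),\qquad \bar s=\min\{s,\,2\alpha+v/2\}.$$

**Theorem 4 (Converse).** *Assume (H) and $s\ge(1+c)\alpha$ for a fixed $c>0$. Even with one query head,*

$$R^\star\ge(1-\varepsilon-o(1))\,\frac{d}{2\ln2}\,\Psi(v).$$

When $s\ge2\alpha+v/2$, we have $\Psi(v)=\ln(1+v/(2\alpha))$. Taking all heads identical then gives the lower bound in Theorem 1.

Appendix B constructs the hard cache. Each key grows by orthogonal increments. At each step it picks a random query among those already aligned with it and raises that query's logit to a common high level. Later increments preserve this logit.

A selector with small regret must reveal a fraction $1-\varepsilon$ of these choices, up to a list of about $A$ candidates. In the setting of Theorem 1, a key that has used logit variance $u$ forces about $d/(2(v-u+2\alpha))$ further nats per unit of variance. Integrating over $0\le u\le v$ gives (2).

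The proof conditions on the query codebook. It therefore applies even if the index is given the key distribution and the list of possible queries for free.

## 4 Consequences

### 4.1 Denser Budgets

Theorem 1 requires a sufficiently sparse oracle. At low rates, the same converse is also tight for denser budgets.

**Corollary 5 (Denser budgets).** *Assume (H), one query head, $v=o(\alpha)$, $\ln b=o(\alpha)$, and $(1+c)\alpha\le s\le2\alpha$ for a fixed $c>0$. Let $f=Am/N$ be the fraction of blocks read. Then*

$$R^\star=(1-\varepsilon+o(1))\,\frac{\rho^2\log_2(1/f)}{\ln^2(N/m)}.$$

### 4.2 Comparison with Sub-Centroids

SubCenSA partitions a block into $K_c$ clusters with counts $n_j$ and means $\mathbf c_j$. With one head, it ranks blocks by $\tau\ln\sum_jn_je^{\mathbf a^\top\mathbf c_j/\tau}$, where $\tau=1$ by default.

**Proposition 6 (Worst case of sub-centroid scoring).** *Let $K_c<b<d$, $\rho>1$, and $(A+1)m\le N$. For every $\tau>0$ and every query-independent partition rule, possibly randomized, some cache and query make this ranking lose at least*

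$$1-\frac{K_c-1}b-\frac{2T}m\exp\Big(1-\sqrt{(\rho^2-1)/b}\Big)$$

*in expected mass relative to $\mathrm{OPT}_m$. For fixed $b$, the last term vanishes under (H).*

The default SubCenSA index uses 516 bytes for 64 keys of dimension 128, or about half a bit per coordinate. In the regime of Theorem 1, half a bit per coordinate suffices for regret $\varepsilon$ once $\ln A\ge v/2$. Two sub-centroids per 64 keys instead have worst-case regret at least $63/64-o(1)$. This is an asymptotic, worst-case comparison and does not contradict the method's benchmark results. Appendix C proves Corollary 5 and Proposition 6.

## 5 Conclusions

Under the hypotheses of Theorem 1, index size and read amplification obey a single law with an exact leading constant. Independent noisy keys and self-normalized selection attain it. Any first-order gain from block summaries or calibration in this regime must come from additional structure in the keys or queries.

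**Limitations and future work.** We report no experiments, and the lower-order terms may matter at current model sizes. The guarantee is for a fixed attention state and does not cover queries influenced by earlier uses of the same seed. The converse concerns selectors that choose all blocks before reading any.

We count bits rather than arithmetic. The selector scores every stored reconstruction, and the rate-optimal encoder can take exponential time. The scalar encoder avoids this cost but adds up to $0.255$ bits per coordinate. The exact rate remains open for bounded $A$, and for denser budgets with $v$ comparable to $\ln A$.

## A Analysis of the Noisy-Key Index

### A.1 Proof of Theorem 2

Condition on the set of stored blocks, and fix a stored block $B$. For $h\in G$ and $i\in B$, put

$$\pi_{h,i}=\frac{\beta_he^{\mathbf a_h^\top\mathbf k_i}}{Z_hJ(B)},\qquad \pi_h=\sum_{i\in B}\pi_{h,i}.$$

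The weights $\pi_{h,i}$ sum to one. Two applications of the arithmetic–geometric mean inequality give

$$\frac{\widehat J(B)}{J(B)}=\sum_{h,i}\pi_{h,i}\,e^{\mathbf a_h^\top\boldsymbol\xi_i}\frac{Z_h}{\widehat Z_h}\ge e^X\prod_h\Big(\frac{Z_h}{\widehat Z_h}\Big)^{\pi_h}\ge\frac{e^X}\Gamma,$$

where $X=\sum_{h,i}\pi_{h,i}\mathbf a_h^\top\boldsymbol\xi_i$ and $\Gamma=\sum_h\pi_h\widehat Z_h/Z_h$.

The errors are independent and $\sum_i\|\sum_h\pi_{h,i}\mathbf a_h\|^2\le\rho^2$. Hence $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, and

$$\Pr\big[X<-\sigma\sqrt{2\ln(1/\delta)}\big]\le\delta. \tag{4}$$

Also $\mathbb E\Gamma\le e^{\sigma^2/2}$, so $\Pr[\Gamma>e^{\sigma^2/2}/\delta]\le\delta$. By (3), $\widehat J(B)\ge J(B)/(\delta A)$ with probability at least $1-2\delta$.

The scores sum to one, so every block with score at least $1/(Am)$ is selected. A block with $J(B)\ge\delta/m$ is therefore missed with probability at most $\varepsilon_0+2\delta$. The other blocks of an optimal $m$-set have total mass at most $\delta$. Adding these losses proves the theorem. □

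### A.2 Proof of Lemma 3

We use the following channel-simulation result (Harsha et al., 2010; for general spaces, Li & El Gamal, 2018, with the Elias delta code for the sample index). Fix a reference law $P_0$. There are a shared seed and a prefix-free code such that an encoder knowing any law $P$, with $D=\mathrm{KL}(P\|P_0)<\infty$ bits, can make the decoder output an exact sample from $P$. The expected length is at most $D+2\log_2(D+1)+O(1)$.

Set $\eta=\sigma^2/\rho^2$, $P=\mathcal N(\mathbf k,\eta I)$ and $P_0=\mathcal N(0,(\eta+1/d)I)$. In nats,

$$\mathrm{KL}(P\|P_0)=\frac d2\ln\Big(1+\frac1{d\eta}\Big)+\frac{\|\mathbf k\|^2-1}{2(\eta+1/d)}\le r\ln2.$$

This proves the first claim.

For the second, round each coordinate to an independently and uniformly shifted grid of spacing $\Delta=\sqrt{12\eta}$. The errors are independent and uniform on $[-\Delta/2,\Delta/2]$. The reconstruction is $\sigma$-noisy because $\sinh(x)/x\le e^{x^2/6}$.

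Let $\varphi$ be the $\mathcal N(0,\eta+1/d)$ density. Assign a grid point $y$ the probability $\Delta\varphi(y)/C$, where the normalizer $C$ depends on the shift. Since $\mathbb EC=1$, we have $\mathbb E\log C\le0$. Arithmetic coding therefore has expected length at most

$$\frac d2\log_2\frac{2\pi e(\eta+1/d)}{12\eta}+2=r+\frac d2\log_2\frac{\pi e}6+2.\qquad\square$$

### A.3 Upper Bound in Theorem 1

Take $\delta=1/\alpha$ and $\varepsilon_0=\varepsilon-3\delta$. Equality in (3) gives $\sigma^2=(2-o(1))\alpha$. Since $\alpha\le s=o(\rho)$ and $v=O(\alpha)$, we have $r=\Theta(\rho^2/\alpha)\to\infty$. Lemma 3 then gives rate $(1-\varepsilon+o(1))r$, which is the right side of (2). □

## B Proof of the Converse

Fix a small $\delta<(1-\varepsilon)/4$. Constants in $O$, $\Omega$ and $\Theta$ do not depend on $\delta$ unless indicated. All $o(\cdot)$ terms are taken at fixed $\delta$ and are uniform in the step $t$. Information is measured in nats.

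The hypotheses give $\alpha=o(\rho)$ and $v=o(\rho)$. Consequently,

$$\rho=o(d),\qquad \alpha=o(d),\qquad \alpha^2/d=o(v). \tag{5}$$

### B.1 Parameters

Put

$$\nu=(1-\delta)^2v,\qquad \bar s=\min\{s,2\alpha+\nu/2\},\qquad \Lambda=\bar s+\nu/2,\qquad \theta=\frac{2(\bar s-\alpha)}\Lambda.$$

Then $\Lambda=\Theta(\alpha)$ and $\Omega(1)\le\theta\le1$. Moreover,

$$\Lambda-\theta\nu=\frac{(\bar s-\nu/2)^2+2\nu\alpha}\Lambda=\Omega(\alpha),$$

as one sees by treating $\nu\le\alpha$ and $\nu>\alpha$ separately.

Starting from $u_0=0$, define

$$\ell_t=\Lambda-\theta u_{t-1},\qquad h_t=\frac{\ell_t^2}{(1-2\delta)d},\qquad u_t=u_{t-1}+h_t.$$

Let $\kappa$ be the last step with $u_\kappa\le\nu$. For $t\le\kappa+1$ we have $\ell_t=\Theta(\alpha)$, and (5) gives $h_t=o(\nu)$. Also $\kappa=O(d/\alpha)=o(d)$. Comparing a Riemann sum with its integral yields

$$\sum_{t=1}^\kappa\frac{\theta\ell_t}2=\frac{(1-2\delta)d}2\sum_{t=1}^\kappa\frac{\theta h_t}{\Lambda-\theta u_{t-1}}=(1-2\delta-o(1))\frac d2\Psi(\nu), \tag{6}$$

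because $\int_0^\nu\theta\,du/(\Lambda-\theta u)=\Psi(\nu)$.

Let $\overline\Phi$ be the standard Gaussian upper tail, and set

$$Q=\lfloor e^{\bar s-\delta\alpha}\rfloor,\qquad \zeta_t=\theta\sqrt{u_{t-1}},\qquad n_t=\lfloor Q\,\overline\Phi(\zeta_t)/2\rfloor.$$

We have $\ln\overline\Phi(\zeta_t)=-\zeta_t^2/2-O(\ln\alpha)$ and $\theta\ell_t/2=\bar s-\alpha-\zeta_t^2/2$. Therefore

$$\ln n_t=\ln Q-\zeta_t^2/2-o(\alpha)=\theta\ell_t/2+(1-\delta)\alpha-o(\alpha). \tag{7}$$

### B.2 Construction of One Key

Work in dimension $d'=d-\lceil\delta d\rceil$. The codebook $\mathcal C$ consists of independent standard Gaussian vectors $\mathbf g_{t,j}$, for $t\le\kappa$ and $j\le Q$.

Start with $\mathbf x_0=0$ and $\mathcal V_0=\operatorname{span}(\mathbf e_1)$. Step $t$ uses fresh private randomness and proceeds as follows.

1. Let $\mathbf f=\mathbf x_{t-1}/\|\mathbf x_{t-1}\|$, or $\mathbf f=\mathbf e_1$ when $t=1$. Compute the scores $z_j=\mathbf g_{t,j}^\top\mathbf f$. Let $\mathbf g_j^\perp$ be the projection of $\mathbf g_{t,j}$ onto $\mathcal V_{t-1}^\perp$.
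2. Call $j$ *feasible* if $z_j\ge\zeta_t$, $\mathbf g_{t,j}^\top\mathbf x_{t-1}\le\Lambda$, and $\|\mathbf g_j^\perp\|^2\ge(1-2\delta)d$. Set $r_j=\Lambda-\mathbf g_{t,j}^\top\mathbf x_{t-1}$ for feasible $j$, and $r_j=0$ otherwise.
3. For each $j$, draw $\boldsymbol\Delta_j$ uniformly from $\{\boldsymbol\Delta\in\mathcal V_{t-1}^\perp:\|\boldsymbol\Delta\|^2=h_t,\ \mathbf g_{t,j}^\top\boldsymbol\Delta=r_j\}$.
4. Draw $j_t$ uniformly from the $n_t$ indices with the largest scores. Set $\mathbf x_t=\mathbf x_{t-1}+\boldsymbol\Delta_{j_t}$ and $\mathcal V_t=\operatorname{span}(\mathcal V_{t-1},\mathbf g_{t,j_t},\boldsymbol\Delta_{j_t})$.

The set in step 3 is non-empty, since a feasible $j$ satisfies $0\le r_j\le\ell_t\le\sqrt{h_t}\|\mathbf g_j^\perp\|$. Each $\mathcal V_t^\perp$ has dimension $(1-\delta-o(1))d\ge d/2$.

The output is $\mathbf x=\mathbf x_\kappa$. Orthogonality gives $\|\mathbf x_t\|^2=u_t\le\nu$. Call $\mathbf x$ a *needle* for $(t,j)$ if $j_t=j$ and $j$ is feasible. Later increments are orthogonal to $\mathbf g_{t,j_t}$, so a needle satisfies

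$$\mathbf g_{t,j}^\top\mathbf x=\Lambda. \tag{8}$$

Below, the *past* at step $t$ means the codebook vectors and private randomness of earlier steps. Given the past, the vectors $\mathbf g_j^\perp$ are independent standard Gaussians in $\mathcal V_{t-1}^\perp$, and they are independent of the scores. By rotation invariance, the $\boldsymbol\Delta_j$ are then independent and uniform on the sphere of radius $\sqrt{h_t}$ in that subspace. They are also independent of the scores and of $j_t$. In particular, for $\boldsymbol\Delta=\boldsymbol\Delta_j$ or $\boldsymbol\Delta_{j_t}$, the usual moment bound for the sphere gives

$$\mathbb E[e^{\mathbf y^\top\boldsymbol\Delta}\mid\text{past}]\le e^{h_t\|\mathbf y\|^2/d}. \tag{9}$$

**Lemma 7 (Needles, background and collisions).** *With probabilities taken over the codebook and the private randomness, the following hold for each $t\le\kappa$.*

*(i) The index $j_t$ is feasible with probability $1-o(1)$.*

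*(ii) For each $j$, $\mathbb E\big[e^{\mathbf g_{t,j}^\top\mathbf x}\,\mathbf 1\{\mathbf x\text{ is not a needle for }(t,j)\}\big]\le e^{\nu/2}$.*

*(iii) Two keys generated independently from the same codebook are needles for a common index at step $t$ with probability at most $e^{o(\alpha)}/Q$.*

*Proof.* (i) The number of scores at least $\zeta_t$ is binomial with mean at least $2n_t\to\infty$. Thus $z_{j_t}\ge\zeta_t$ with probability $1-o(1)$. Given the scores, each index is chosen with probability at most $1/n_t$. A Chernoff bound and (7) give

$$\Pr[\mathbf g_{t,j_t}^\top\mathbf x_{t-1}>\Lambda]\le\frac Q{n_t}e^{\zeta_t^2/2-\theta\Lambda}=e^{-\theta\ell_t+o(\alpha)}=o(1).$$

Finally, $\|\mathbf g_{j_t}^\perp\|^2$ is conditionally chi-squared with $(1-\delta-o(1))d$ degrees of freedom. It exceeds $(1-2\delta)d$ with probability $1-o(1)$.

(ii) Let $\mathbf y=\mathbf x-\mathbf x_{t-1}$. This vector is orthogonal to $\mathbf f$, and $\|\mathbf y\|^2\le\nu-u_{t-1}$. Condition on the past, the scores and $j_t$.

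If $j_t=j$ and $j$ is infeasible, then $\mathbf g_{t,j}^\top\mathbf y=0$. If $j_t\ne j$, the component of $\mathbf g_{t,j}$ orthogonal to $\mathbf f$ has no effect on $\mathbf x$, so it is a standard Gaussian independent of $\mathbf y$. In either case, the conditional expectation is at most

$$\exp\big(\sqrt{u_{t-1}}\,z_j+(\nu-u_{t-1})/2\big).$$

Averaging over $z_j\sim\mathcal N(0,1)$ proves (ii).

(iii) Use primes for the second key. Given both pasts, $z_j$ and $z'_j$ are standard Gaussians with correlation $\mathbf f^\top\mathbf f'$. The collision probability is at most

$$\frac Q{n_t^2}\Pr[z_1\ge\zeta_t,\ z'_1\ge\zeta_t]\le\frac Q{n_t^2}\,\mathbb Ee^{\zeta_t(z_1+z'_1)-2\zeta_t^2}=\frac{e^{o(\alpha)}}Q\,\mathbb Ee^{\theta^2\mathbf x_{t-1}^\top\mathbf x'_{t-1}}.$$

Since $\theta\le1$, Jensen's inequality reduces the claim to showing $\mathbb Ee^{\mathbf x_t^\top\mathbf x'_t}\le e^{o(\alpha)}$ for all $t$.

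Let $\boldsymbol\Delta,\boldsymbol\Delta'$ be the increments chosen at step $t$, and condition on both pasts. The overlap increases by

$$\boldsymbol\Delta^\top\mathbf x'_{t-1}+\mathbf x_{t-1}^\top\boldsymbol\Delta'+\boldsymbol\Delta^\top\boldsymbol\Delta'.$$

By (9), each of the first two terms has exponential moment at parameter 3 at most $e^{9h_t\nu/d}=e^{o(h_t)}$.

For the third term, set $\eta=(\alpha/d)^{1/4}=o(1)$. When $j\ne j'$, the candidates $\boldsymbol\Delta_j$ and $\boldsymbol\Delta'_{j'}$ are independent. By (9), their inner product exceeds $\eta h_t$ with probability at most $e^{-\eta^2d/4}$. Also $\Pr[j_t=j'_t]\le1/n_t$. Since $\eta^2d/\alpha\to\infty$, a union bound gives

$$\Pr[\boldsymbol\Delta^\top\boldsymbol\Delta'>\eta h_t]\le\frac1{n_t}+Q^2e^{-\eta^2d/4}\le\frac2{n_t}.$$

Using $\boldsymbol\Delta^\top\boldsymbol\Delta'\le h_t=o(\alpha)$ and $n_t=e^{\Omega(\alpha)}$, we obtain

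$$\mathbb Ee^{3\boldsymbol\Delta^\top\boldsymbol\Delta'}\le e^{3\eta h_t}+\frac2{n_t}(e^{3h_t}-1)\le e^{3\eta h_t}\Big(1+\frac{6h_te^{3h_t}}{n_t}\Big)=e^{o(h_t)}.$$

Hölder's inequality now bounds the conditional exponential moment of the whole overlap increment by $e^{o(h_t)}$. Iterating gives $\mathbb Ee^{\mathbf x_t^\top\mathbf x'_t}\le e^{o(\nu)}\le e^{o(\alpha)}$. □

### B.3 Construction of the Cache

Let $n=\lfloor mQe^{-\delta\alpha}\rfloor$, so that $m\le n=o(N)$. List the first position of every block, then the second position of every block, and so on. Cut this list into $\lfloor T/n\rfloor$ *groups* of $n$ consecutive positions. Each group meets each block at most once. Fill the remaining $o(T)$ positions with zero keys.

There are at most $T/m=e^{o(d)}$ groups. We can therefore give each group $\gamma$ a unit vector $\mathbf w_\gamma\in\mathbb R^{\lceil\delta d\rceil}$, with all pairwise inner products at most $1/2$. Random unit vectors have this property with high probability.

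For each position $i$ in group $\gamma$, generate $\mathbf x_i$ from $\mathcal C$ with independent private randomness. Define keys and queries by

$$\mathbf k_i=\Big(\sqrt\delta\,\mathbf w_\gamma,\ \sqrt{\tfrac{1-\delta}\nu}\,\mathbf x_i\Big),\qquad \mathbf a_{\gamma,t,j}=\Big(\sqrt\delta\,\rho\,\mathbf w_\gamma,\ \sqrt{\tfrac\nu{1-\delta}}\,\mathbf g_{t,j}\Big).$$

All keys lie in the unit ball. Call a query *admissible* if $\|\mathbf g_{t,j}\|^2\le d$, in which case its norm is at most $\rho$.

Fix an index with regret at most $\varepsilon$. For $i$ in group $\gamma$, let $L_{i,t}$ be the set of $j$ such that $\mathbf a_{\gamma,t,j}$ is admissible and the selector returns the block of $i$ on that query. This set is a function of $(U,\omega,\mathcal C)$. Write $j_{i,t}$ for the choice made by key $i$ at step $t$.

**Lemma 8 (Selection gives short lists).** *For each group $\gamma$ and step $t$,*

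$$\sum_{i\in\gamma}|L_{i,t}|\le QAm,\qquad \frac1n\sum_{i\in\gamma}\Pr[j_{i,t}\in L_{i,t}]\ge1-\varepsilon-2\delta-o(1).$$

*Proof.* Each of the $Q$ queries selects at most $Am$ keys of the group, which gives the first claim.

Under $\mathbf a_{\gamma,t,j}$, a key in $\gamma$ has logit $\delta\rho+\mathbf g_{t,j}^\top\mathbf x_i$. A key in another group has logit at most $\delta\rho/2+\mathbf g_{t,j}^\top\mathbf x_i$. Divide all masses by $e^{\delta\rho+\Lambda}$. By (8), each needle for $(t,j)$ in $\gamma$ now has mass exactly one.

Let $Y_j$ count these needles, and let $W_j$ be the total mass of all other keys in the cache. Lemma 7(i) gives $\mathbb E\sum_jY_j=(1-o(1))n$. Lemma 7(ii) gives

$$\mathbb E\sum_jW_j\le Q\big(ne^{\nu/2-\Lambda}+2Te^{-\delta\rho/2}\big)=o(n),$$

because $Qe^{\nu/2-\Lambda}\le e^{-\delta\alpha}$ and $QT/n=e^{o(\rho)}$.

Call $j$ *good* if its query is admissible, $1\le Y_j\le m$, and $W_j\le\delta Y_j$. Each kind of failure accounts for $o(n)$ needles in expectation:

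- Some query at step $t$ is inadmissible with probability at most $Qe^{-\Omega_\delta(d)}=o(1)$, and always $\sum_jY_j\le n$.
- Queries with $W_j>\delta Y_j$ have at most $\sum_jW_j/\delta$ needles.
- Queries with $Y_j>m$ have at most $\sum_jY_j(Y_j-1)/m$ needles. By Lemma 7(iii), this has expectation at most $n^2e^{o(\alpha)}/(Qm)=o(n)$.

Hence $\mathbb E\sum_{j\text{ good}}Y_j=(1-o(1))n$.

Now fix the codebook, the cache and a good $j$. The oracle can read all $Y_j$ needles, so $\mathrm{OPT}_m\ge1-\delta$. If the selected blocks contain $\widehat Y_j$ of these needles, then $J(\widehat S)\le\widehat Y_j/Y_j+\delta$. Condition (1) forces

$$\mathbb E_\omega\widehat Y_j\ge(1-\varepsilon-2\delta)Y_j.$$

Summing over good $j$ and averaging proves the second claim. □

### B.4 Proof of Theorem 4

Let $\mathcal H_{i,t}$ record the choices and chosen increments of key $i$ through step $t$. Given $(\mathcal C,\omega)$, the histories of different keys are independent. If the index has rate $R$, then prefix-freeness, independence and the chain rule give

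$$TR\ln2\ge H(U\mid\mathcal C,\omega)\ge\sum_iI(\mathcal H_{i,\kappa};U\mid\mathcal C,\omega)\ge\sum_{i,t}I_{i,t}, \tag{10}$$

where $I_{i,t}=I(j_{i,t};U\mid\mathcal C,\omega,\mathcal H_{i,t-1})$.

Under the conditioning in $I_{i,t}$, the choice $j_{i,t}$ is uniform on a known set of size $n_t$. Let $p_i=\Pr[j_{i,t}\in L_{i,t}]$. Let $q_i$ be the probability that a fresh uniform element of that set lies in $L_{i,t}$, so that $q_i\le\mathbb E|L_{i,t}|/n_t$. Data processing gives $I_{i,t}\ge\mathrm{kl}(p_i\|q_i)$, where $\mathrm{kl}$ is the binary relative entropy.

Let $\bar p$ and $\bar q$ be the averages over one group. By Lemma 8 and (7),

$$\bar p\ge1-\varepsilon-2\delta-o(1),\qquad \bar q\le\frac{QAm}{n\,n_t}=\exp\big(-\theta\ell_t/2+2\delta\alpha+o(\alpha)\big).$$

Joint convexity of $\mathrm{kl}$ and the estimate $\theta\ell_t=\Theta(\alpha)$ now yield

$$\frac1n\sum_{i\in\gamma}I_{i,t}\ge\bar p\ln\frac1{\bar q}-\ln2\ge\big(1-\varepsilon-O(\delta)\big)\frac{\theta\ell_t}2.$$

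The groups cover $(1-o(1))T$ keys. Substituting into (10) and using (6),

$$R\ln2\ge\big(1-\varepsilon-O(\delta)\big)\frac d2\,\Psi\big((1-\delta)^2v\big).$$

It remains to remove $\delta$. The ratio $\alpha\Psi(v)/v$ is a continuous positive function of $(v/\alpha,\bar s/\alpha)$, including in the limit $v/\alpha=0$. Under the hypotheses, this pair stays in a compact set. Thus $\Psi((1-\delta)^2v)/\Psi(v)\to1$ uniformly as $\delta\to0$, which proves the theorem. □

## C Proofs of the Consequences

### C.1 Proof of Corollary 5

Since $v=o(\alpha)$ and $s\le2\alpha$, we have $\Psi(v)\sim2v(s-\alpha)/s^2$. As $s-\alpha=\ln(1/f)$, Theorem 4 gives the lower bound.

For the upper bound, use the index of Section 3.2 with $\delta=1/\alpha$ and $\varepsilon_0=\varepsilon-3\delta$. With one head, it ranks blocks by $\widehat M(B)$. Let $p_i$ be the true token probabilities, and put $\theta=2(s-\alpha)/s\in(0,1]$. Subadditivity and concavity of $x^\theta$ give

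$$\mathbb E\sum_B\big(\widehat M(B)/Z\big)^\theta\le e^{\theta^2\sigma^2/2}\sum_ip_i^\theta\le e^{\theta^2\sigma^2/2}\,T^{1-\theta}.$$

Set $y=(\delta/m)\exp(-\sigma\sqrt{2\ln(1/\delta)})$. By Jensen's inequality and (4), a stored block with $J(B)\ge\delta/m$ has $\widehat M(B)/Z\ge y$ with probability at least $1-\delta$. By Markov's inequality, with probability at least $1-\delta$ the number of blocks reaching this threshold is at most

$$\delta^{-1}y^{-\theta}e^{\theta^2\sigma^2/2}T^{1-\theta}=m\exp\big((1-\theta)s+\theta^2\sigma^2/2+o(\alpha)\big),$$

provided $\sigma^2=O(\alpha)$. Here we used $\ln b=o(\alpha)$.

Since $(1-\theta)s=2\alpha-s$, this count is at most $Am$ for a suitable $\sigma^2=(1-o(1))s^2/(2(s-\alpha))$. The regret is then at most $\varepsilon$, as in Appendix A.1. Lemma 3 gives rate at most $(1-\varepsilon+o(1))\rho^2/(2\sigma^2\ln2)$, as claimed. □

### C.2 Proof of Proposition 6

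Let $\mathbf e_0,\dots,\mathbf e_b$ be orthonormal, and put $L=\sqrt{(\rho^2-1)/b}$. Fill $m$ *special* blocks with $\mathbf e_1,\dots,\mathbf e_b$, and fill the other blocks with copies of $\mathbf e_0$. For $1\le i\le b$, the query

$$\mathbf a_i=\mathbf e_0+L\Big(2\mathbf e_i-\sum_{l=1}^b\mathbf e_l\Big)$$

has norm $\rho$.

Unless $\mathbf e_i$ is a singleton cluster, every centroid of a special block has logit at most zero under $\mathbf a_i$. The block's score is then at most $\tau\ln b$. Each of the $N-m\ge Am$ other blocks has score $1+\tau\ln b$, so this special block is not selected.

A partition into $K_c<b$ clusters has at most $K_c-1$ singletons. For some $i$, the expected fraction of special blocks selected is therefore at most $(K_c-1)/b$. The special blocks have equal mass, and the other blocks together hold a share $\eta\le e^{1-L}T/m$. Thus $\mathrm{OPT}_m\ge1-\eta$, while $\mathbb EJ(\widehat S)\le(K_c-1)/b+\eta$. Subtracting proves the proposition. □
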